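# Do typical over-parameterized neural networks generalize like the nearest neighbor rule?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the true error of a typical zero training error solution of a deep ReLU network when the labels are noisy. The inputs may follow any distribution of dimension larger than two, and $p(x)=P(y=1|x)$ is arbitrary. For a broad range of growing depths and all widths above a polynomial in the sample size, all but an exponentially small fraction of the solutions have true error close to $\mathbb E[2p(1-p)]$, the Cover–Hart error of the nearest neighbor rule. More strongly, their predictions reproduce the distribution of the labels, including the noise. This gives a sharp answer to the question of Martinetz and Martinetz whether bad solutions are rare. Solutions worse than the nearest neighbor rule are rare, and so are solutions better than it. The result follows from a finite-sample bound on the volume of the solution set, with constants independent of the dimension. For any fixed depth and data on a $d$-dimensional manifold, we prove the same law up to $\sqrt{3/(4(d-3))}$.

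## 1 Introduction

Large neural networks can fit arbitrary labels [2]. When trained to zero error on partly wrong labels, they usually predict far better than chance, though not optimally [3]. The label noise tends to reappear in their predictions at the same places and rates. Nakkiran and Bansal called this distributional generalization, conjectured it for interpolating classifiers, and proved it for the nearest neighbor rule [4]. One proposed explanation of generalization needs no special optimizer: most of the weights that fit the training data might generalize [1], [5], [6].

To make this precise, let ${\cal S}=\{(x_1,y_1),\dots,(x_n,y_n)\}$ be drawn i.i.d. from $P(x,y)$, with $y\in\{\pm1\}$. A weight vector $w$ defines a classifier $h_w$ with true error
$$E(w)=P(h_w(x)\ne y).$$
We call $w$ a *solution* if it classifies all of $\cal S$ correctly. Martinetz and Martinetz [1] showed that the fraction of solutions with $E(w)\ge E_{min}+\varepsilon$ decays exponentially in $n$, provided that this fraction is not negatively correlated with the volume of all solutions. They left open when this condition holds. The underlying problem is to find the true error of a typical solution.

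For linear classifiers on Gaussian data this problem is studied in [9], [10]. Typical solutions can be worse than those found by gradient descent [7], [8]. They generalize if the labels are generated without noise by a narrow teacher network [11]. With noisy labels the network has to memorize, and the two closest results are the following.

- Harel et al. [12], building on [13], obtain the error $2\eta(1-\eta)$ for a teacher whose labels are flipped independently with probability $\eta$. Their networks have binary weights, threshold units and Boolean inputs, and must have fewer neurons than there are samples.
- Madhow and Wang [14] treat ReLU networks with continuous weights. Their upper bound is of order $\eta$ times the width, times a factor growing like $\log n$, so it is vacuous for wide networks.

We solve the problem for wide and deep networks of the kind sampled in [1]: ReLU or leaky ReLU units, no biases, and weights uniform on a sphere. We need no teacher, margin, noise model or correlation condition. Almost all solutions turn out to have the asymptotic error that Cover and Hart [15] found for the nearest neighbor rule, and they generalize distributionally.

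## 2 Preliminaries, Notations and Definitions

The network has $L$ hidden layers of width $N$:
$$f_w(x)=W_{L+1}\,\sigma(W_L\cdots\sigma(W_1x)),\qquad h_w(x)=\operatorname{sign}f_w(x),$$
with $\operatorname{sign}0=-1$. Up to a positive factor, the ReLU and the leaky ReLUs have the form $\sigma(t)=at+b|t|$ with $a,b>0$ and $a^2+b^2=1$. We fix such a $\sigma$.

Since $h_w(x)$ depends only on the direction of $x$, we take the inputs on the unit sphere of $\mathbb R^D$. Volumes of weight sets are measured by the uniform probability measure $\pi$ on the unit sphere of weights. By homogeneity, independent standard Gaussian weights give the same distribution of classifiers.

Following [1], we write

- ${\cal W}({\cal S})$ for the set of solutions and $\omega({\cal S})=\pi({\cal W}({\cal S}))$ for its volume;
- $E_{min}=\inf_wE(w)$;
- $\phi_\varepsilon({\cal S})$ for the fraction of solutions with $E(w)\ge E_{min}+\varepsilon$;
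- $\langle\cdot\rangle$ for the mean over $\cal S$.

Limits are taken as $n\to\infty$, and the architecture may depend on $n$. For random quantities, $o(1)$ means convergence to zero in probability. Weight sets ${\cal B}_n$, chosen independently of $\cal S$, are **exponentially rare** if for some $c>0$
$$\frac{\pi({\cal B}_n\cap{\cal W}({\cal S}))}{\omega({\cal S})}\le e^{-cn}\qquad\text{with probability tending to one.}$$

### 2.1 Tests and the nearest neighbor error

Let $p(x)=P(y=1|x)$ and let $h_B$ be a Bayes classifier. The Bayes error, the nearest neighbor error and the label entropy are
$$E_B=\mathbb E\min(p,1-p),\qquad E_{NN}=\mathbb E[2p(1-p)],\qquad H=-\mathbb E\log P(y|x).$$
We have $E_B\le E_{NN}\le2E_B(1-E_B)$. The first inequality is strict unless $p(x)\in\{0,\frac12,1\}$ almost surely.

A *test* is a measurable function $T(x,y)\in[0,1]$. We compare
$$T(w)=\mathbb E\,T(x,h_w(x))\qquad\text{with}\qquad T^*=\mathbb E\,T(x,y).$$
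The test $T(x,y)=P(-y|x)$ has $T(w)=E(w)$ and $T^*=E_{NN}$.

### 2.2 The kernel of the network

For standard Gaussians $Z,Z'$ with correlation $z$,
$$\kappa(z)=\mathbb E\,\sigma(Z)\sigma(Z')=a^2z+\frac{2b^2}{\pi}\left(\sqrt{1-z^2}+z\arcsin z\right).$$
The Taylor coefficients of $\kappa$ are nonnegative and sum to one, and $\kappa$ is 1-Lipschitz on $[-1,1]$. Let $\kappa_L$ be its $L$-th iterate.

We denote by $\|g\|$ the norm of the reproducing kernel Hilbert space of $\kappa_2(x\cdot x')$. It does not depend on $L$ or $N$. All Taylor coefficients of $\kappa_2$ are positive, so every polynomial has finite norm. The standard normal distribution function is $\Phi$.

## 3 Results

All proofs are in the Appendix. We say that the inputs have *dimension at least $d$* if two independent inputs satisfy
$$P(|x\cdot x'|\ge1-t^2)\le Ct^d\qquad\text{for some }C\text{ and all }t>0.\tag{1}$$
This holds for every bounded density on a compact $d$-dimensional submanifold of the sphere. It also allows fractal distributions and mixtures of different dimensions.

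**Theorem 1.** *Let the inputs have dimension at least $d>2$, and let $P(y|x)$ be arbitrary. Suppose that*
$$n^{2/d}\log n\le L=o(n),\qquad N\ge n^3L^9 .$$
*Then $-\frac1n\log\omega({\cal S})=H+o(1)$. For every test $T$ and every $\varepsilon>0$, the weights with $|T(w)-T^*|\ge\varepsilon$ are exponentially rare. In particular, the weights with*
$$|E(w)-E_{NN}|\ge\varepsilon$$
*are exponentially rare.*

One sequence of architectures, for instance with $L=\lceil n/\log n\rceil$, serves all these distributions. There is no upper limit on the width.

Theorem 1 gives two properties conjectured in [4], here for randomly drawn solutions. First, for every finite partition of the input space, the joint law of cell and prediction converges to that of cell and label. Second, solutions $w,w'$ of two independent training sets disagree asymptotically as often as either of them errs. For this, use the test $\mathbf 1\{y\ne h_{w'}(x)\}$; Theorem 3(a) below allows the test to vary with $n$.

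The question of [1] now has a sharp threshold.

**Corollary 1.** *In the setting of Theorem 1, $E_{min}\to E_B$. Put $\Gamma=E_{NN}-E_B$.*

*(a) If $\varepsilon>\Gamma$, the weights with $E(w)\ge E_{min}+\varepsilon$ are exponentially rare.*

*(b) If $0<\varepsilon<\Gamma$, the weights with $E(w)<E_{min}+\varepsilon$ are exponentially rare. Moreover, $\phi_\varepsilon({\cal S})$ and $\omega({\cal S})$ are negatively correlated for all large $n$.*

So the correlation condition of [1] fails for every problem in this class with $\Gamma>0$. In case (b), the ratio of mean volumes analyzed in [1] tends to zero while the actual fraction of bad solutions tends to one.

Although almost every single solution is then suboptimal, the solutions are collectively optimal. Let $p_k(x)$ be the fraction of solutions of the first $k$ samples that predict $+1$ at $x$, or $\frac12$ if these solutions have volume zero.

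**Corollary 2.** *In the setting of Theorem 1, the true error of the majority vote $\operatorname{sign}(p_k-\frac12)$, averaged over $0\le k<n$, is $E_B+o(1)$.*

### 3.1 Volume of the solution set and true error

Theorem 1 combines two statements. The first holds for each individual training set.

**Theorem 2.** *There are constants $c,C>0$, depending only on $\sigma$, with the following property. Let $n\ge2$, $0<r\le1$, and $|x_i\cdot x_j|\le1-r^2$ for $i\ne j$. Suppose that*
$$\zeta:=\frac{\sqrt{\log n}}{rL}\le c,\qquad N\ge n^3L^9 .$$
*Then for all labels and every function $g$ with $\|g\|<\infty$,*
$$\omega({\cal S})\ \ge\ e^{-C\left(L\|g\|^2+\zeta n+\log(nL)\right)}\prod_{i=1}^n\Phi\big(y_ig(x_i)\big).\tag{2}$$

The product is the likelihood of the labels in the noisy model $P(y|x)=\Phi(yg(x))$. A random deterministic network thus produces the training labels nearly as often, on the exponential scale, as any such model of moderate norm.

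The second statement holds for any family of classifiers and any prior. Write $\operatorname{kl}(u\|t)=u\log\frac ut+(1-u)\log\frac{1-u}{1-t}$.

**Theorem 3.** *Suppose that $-\frac1n\log\omega({\cal S})\le H+\delta+o(1)$ for some $\delta\ge0$. Let $T$ be a test and $\varepsilon>0$.*

*(a) The weights with $|T(w)-T^*|\ge\sqrt{\delta/2}+\varepsilon$ are exponentially rare. Here the data distribution and the test may vary with $n$.*

*(b) If the distribution and the test are fixed, the weights with $\operatorname{kl}(T^*\|T(w))\ge\delta+\varepsilon$ are exponentially rare.*

*(c) $\frac1n\sum_{k<n}\mathbb E_x(p_k(x)-p(x))^2\le\delta+o(1)$.*

The principle that a description length close to the label entropy determines the error is due to [12], [13]. The new difficulty is to show that networks with continuous weights attain this entropy.

### 3.2 Networks of fixed depth

At fixed depth, a high intrinsic dimension can take over the role of depth. We now feed $(x,1)/\sqrt2$ into the network, which gives its first layer a bias.

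**Theorem 4.** *Let $x$ have a bounded density on a smooth closed submanifold of the unit sphere of dimension $d\ge4$, and let $P(y|x)$ be arbitrary. Fix $L\ge1$ and let $N\ge n^{2+13/d}$. Then*
$$-\frac1n\log\omega({\cal S})\le\min\left\{H+\frac{3}{2(d-3)},\ C\,E_B^{d/(d+3)}\right\}+o(1),\tag{3}$$
*where $C$ does not depend on $P(y|x)$. For every $\varepsilon>0$, the weights with*
$$|E(w)-E_{NN}|\ge\sqrt{\frac{3}{4(d-3)}}+\varepsilon\qquad\text{or}\qquad E(w)\ge C\,E_B^{d/(d+3)}+\varepsilon$$
*are exponentially rare.*

The first deviation bound depends only on the intrinsic dimension. The second shows that the error vanishes with the noise.

If $E_{NN}>E_B$, nearly optimal solutions are again exponentially rare, in every dimension $d\ge4$. To see this, apply Theorem 3(b) to $T(x,y)=|2p(x)-1|\,\mathbf 1\{y\ne h_B(x)\}$. This test has $T(w)=E(w)-E_B$ and $T^*=E_{NN}-E_B$, and $\operatorname{kl}(T^*\|t)\to\infty$ as $t\to0$.

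### 3.3 Discussion of results

It is known that a deep ReLU network drives all correlations to within order $L^{-2}$ of one [16]. We use the structure of what remains. After a common constant is removed and the outputs are rescaled, they consist of almost independent Gaussian noise and a smooth part of variance at least of order $1/L$. The independent part supplies a separate coin for each input. The smooth part sets the bias of these coins, at a cost of order $L\|g\|^2$ in log-volume. The small overall scale is irrelevant because only signs are observed.

Kernels consisting of a spike and a smooth part are known to make minimum norm regression consistent [17], and kernel classifiers of infinite depth are studied in [18]. Those results concern one distinguished interpolant. A typical solution also carries the random part, which raises its error from $E_B$ to $E_{NN}$. The last step in the proof of Theorem 2 is a variant of the Gaussian process regret bound in [19].

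At fixed depth the outputs are not independent. There we bound the loss in volume through the variance of one output given all others. This variance scales like $n^{-3/d}$, so for large $d$ it hardly changes when the sample is doubled. A monotonicity argument turns this slow change into concentration.

## 4 Examples

**Uniform label noise.** Let any measurable labeling be flipped independently with probability $\eta=0.1$. In the setting of Theorem 1, almost all solutions have true error close to $18\%$, while $E_{min}\to10\%$.

For one hidden layer and $d=100$, apply Theorems 4 and 3(b) to $T=\mathbf 1\{y\ne h_B(x)\}$. They give $\operatorname{kl}(0.1\|T(w))\le3/194+\varepsilon$ for almost all solutions. Since $E(w)=0.1+0.8\,T(w)$, the true error lies between $14\%$ and $23\%$.

**Few samples in high dimension.** Let $x$ be uniform on the sphere of $\mathbb R^D$, let $e$ be a unit vector, and let $p(x)=\Phi(\sqrt D\,e\cdot x)$. Let $D\to\infty$ with $n=\lceil D\log^2D\rceil$, $L=\lceil\log D\rceil$ and $N\ge n^3L^9$.

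With probability tending to one, Theorem 2 applies with $r=\frac12$ and $g(x)=\sqrt D\,e\cdot x$, for which $\|g\|^2=O(D)$. This gives $\delta=0$ in Theorem 3. Since $p(x)$ is asymptotically uniform on $[0,1]$, almost all solutions have true error close to $1/3$, while the Bayes error tends to $1/4$. Logarithmic depth and a nearly linear number of samples suffice here.

## 5 Discussion

Volume alone can explain how a highly over-parameterized network memorizes noise and still generalizes. For the deep networks of Theorem 1 it gives at most twice the Bayes error, and it gives distributional generalization. The theorem also marks the limit of this explanation. A training algorithm that interpolates and beats the nearest neighbor error by a fixed amount must find an exponentially small part of the solution set.

Our results concern random solutions and make no claim about gradient descent. The required widths are large enough for a Gaussian approximation, and we have not optimized their exponents. The experiments with small networks in [1] lie outside this regime. We do not know whether the deviation term in Theorem 4 is necessary, or what happens when the number of weights is only proportional to $n$.

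## A Appendix

### Proofs

Constants $c,C$ may change from line to line. The symbol $\asymp$ means equality up to such constants, and $\preceq$ is the positive semidefinite order.

Let $\mathbf K$ be the $n\times n$ matrix obtained by applying $\kappa_L$ to the inner products of the network inputs. Let $\omega_\infty({\cal S})$ be the probability that a vector with law ${\cal N}(0,\mathbf K)$ has signs $y_1,\dots,y_n$. This probability does not change when $\mathbf K$ is multiplied by a positive number.

The first lemma uses the standard concentration of network kernels [20].

**Lemma 1.** *For a sufficiently large $C=C(\sigma)$, put $\gamma=CnL\sqrt{\log(nL)/N}\,/\,\lambda_{min}(\mathbf K)$. If $\gamma\le\frac12$, then $\omega({\cal S})\ge\frac12e^{-2\gamma n}\,\omega_\infty({\cal S})$.*

*Proof.* Use Gaussian weights, and normalize each hidden representation to unit length. This leaves the output signs unchanged.

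Given representations $u_i,u_j$ in one layer, $N^{-1}\sigma(Wu_i)\cdot\sigma(Wu_j)$ is an average of independent subexponential variables with mean $\kappa(u_i\cdot u_j)$. By Bernstein's inequality, with probability at least $\frac12$ its deviation is at most $C\sqrt{\log(nL)/N}$ for all $i,j$ and all layers. Normalization changes this bound by a constant factor. Since $\kappa$ is 1-Lipschitz, the errors at most add up over the layers.

The Gram matrix $\hat{\mathbf K}$ of the last layer then satisfies $(1-\gamma)\mathbf K\preceq\hat{\mathbf K}\preceq(1+\gamma)\mathbf K$. Given the hidden weights, the outputs have law ${\cal N}(0,\hat{\mathbf K})$. Its density is at least $\big(\frac{1-\gamma}{1+\gamma}\big)^{n/2}\ge e^{-2\gamma n}$ times that of ${\cal N}(0,(1-\gamma)\mathbf K)$. ∎

**Theorem 2:**

*Proof.* Constants depend only on $\sigma$. The condition $\zeta\le c$ makes $L$ as large as we need.

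*Step 1: the iterates.* For $z=\cos\vartheta\in[0,1]$,
$$\kappa(z)-z=\tfrac{2b^2}{\pi}(\sin\vartheta-\vartheta\cos\vartheta)\asymp(1-z)^{3/2}.\tag{4}$$
Hence $q_\ell=\kappa_\ell(0)$ increases to one, and the increments of $(1-q_\ell)^{-1/2}$ lie between two positive constants. Therefore
$$1-q_\ell\asymp(\ell+1)^{-2},\qquad q_{\ell+1}-q_\ell\asymp(\ell+1)^{-3}.$$
Write $\kappa_L(z)=q_L+\sum_{j\ge1}k_jz^j$ and $\theta=1-q_L=\sum_{j\ge1}k_j\asymp L^{-2}$.

*Step 2: the smooth part.* Expand $\kappa_L=\kappa_{L-2}\circ\kappa_2$ in powers of $\kappa_2-q_2$. Every term has nonnegative Taylor coefficients. By convexity, the factor of the first power is
$$\kappa_{L-2}'(q_2)\ge\frac{q_L-q_{L-1}}{q_2-q_1}\ge cL^{-3}.$$
Also $q_L\ge q_2$. Taking $c\le1$, we find that $\kappa_L-cL^{-3}\kappa_2$ has nonnegative Taylor coefficients.

*Step 3: the independent part.* Let $J=\lceil2r^{-2}\log n\rceil$. By Step 1 there is $\ell\le C\sqrt J$ with $q_\ell\ge1-1/J$. Then
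$$e^{-1}\sum_{1\le j<J}k_j\le\kappa_L(1-1/J)-q_L\le q_{L+\ell}-q_L\le C\sqrt J\,L^{-3}.$$
So the coefficients of $\kappa_L-cL^{-3}\kappa_2$ of degree at least $J$ sum to at least $\theta(1-C\zeta)$.

For each degree $k$, the matrix with entries $(x_i\cdot x_j)^k$ is positive semidefinite. For $k\ge J$ its off-diagonal entries have modulus at most $n^{-2}$, so it dominates $(1-1/n)I$. Put $\lambda=\theta(1-C\zeta)(1-1/n)\asymp L^{-2}$, and let $\mathbf K_2$ be the Gram matrix of $\kappa_2$. We obtain
$$A:=\mathbf K/\lambda\succeq I+\frac cL\mathbf K_2,\qquad \mathbf K-q_L\mathbf 1\mathbf 1^\top\succeq\lambda I.\tag{5}$$
The matrix $\mathbf K-q_L\mathbf 1\mathbf 1^\top$ has diagonal entries $\theta$. Hadamard's inequality and the determinant formula for a rank one update give
$$\log\det A\le n\log(\theta/\lambda)+\log(1+n/\lambda)\le C\big(\zeta n+\log(nL)\big).\tag{6}$$

*Step 4: comparison of densities.* Let $\mathbf g=(g(x_i))_{i\le n}$. The reproducing property gives $(u\cdot\mathbf g)^2\le\|g\|^2\,u^\top\mathbf K_2u$. By (5), for every $Y\in\mathbb R^n$,
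$$\begin{aligned}Y^\top A^{-1}Y&=\sup_u\big(2u\cdot Y-u^\top Au\big)\\&\le\sup_u\big(2u\cdot(Y-\mathbf g)-|u|^2\big)+\sup_u\Big(2u\cdot\mathbf g-\frac cLu^\top\mathbf K_2u\Big)\\&\le|Y-\mathbf g|^2+CL\|g\|^2 .\end{aligned}$$
Thus the density of ${\cal N}(0,A)$ is everywhere at least $(\det A)^{-1/2}e^{-CL\|g\|^2}$ times that of ${\cal N}(\mathbf g,I)$. Integrating over the orthant of the labels and using (6) proves (2) for $\omega_\infty$.

Finally, $\lambda_{min}(\mathbf K)\ge\lambda$ and $N\ge n^3L^9$ give $\gamma\le C/L\le C\zeta$ in Lemma 1. ∎

**Theorem 3:**

*Proof.* Let $P_{\cal S}=\prod_iP(y_i|x_i)$. The variance of $\log P(y|x)$ is bounded by an absolute constant. The hypothesis therefore gives
$$P_{\cal S}/\omega({\cal S})\le e^{n(\delta+o(1))}.\tag{7}$$
For $u>0$, the event ${\cal A}=\{|\frac1n\sum_iT(x_i,y_i)-T^*|\le u\}$ has probability tending to one. Summing over the labels cancels $P_{\cal S}$, and each $w$ fits exactly one labeling. Hence, for every weight set $\cal B$,
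$$\left\langle\mathbf 1_{\cal A}\,\frac{\pi({\cal B}\cap{\cal W}({\cal S}))}{P_{\cal S}}\right\rangle\le\int_{\cal B}P\Big(\Big|\frac1n\sum_iT(x_i,h_w(x_i))-T^*\Big|\le u\Big)\,d\pi(w).\tag{8}$$
If the integrand is at most $e^{-n(\delta+c)}$ on $\cal B$, then Markov's inequality and (7) show that $\cal B$ is exponentially rare.

(a) Take $u=\varepsilon/2$. Hoeffding's inequality bounds the integrand by $\exp(-2n(\sqrt{\delta/2}+\varepsilon/2)^2)\le e^{-n(\delta+\varepsilon^2/2)}$.

(b) The set of $t\in[0,1]$ with $\operatorname{kl}(T^*\|t)\ge\delta+\varepsilon$ is compact, and kl is lower semicontinuous. For small $u$ we therefore have $\operatorname{kl}(t'\|t)\ge\delta+\varepsilon/2$ for all such $t$ and all $|t'-T^*|\le u$. The relative entropy form of Hoeffding's inequality bounds the integrand by $e^{-n(\delta+\varepsilon/2)}$.

(c) Let $P_k(y|x)$ be the label distribution defined by $p_k$, and put $a_k=\mathbb E_x\sum_y\sqrt{P_k(y|x)P(y|x)}$. Since $te^{1-t}\le1$, successive conditioning shows that
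$$\prod_{k<n}e^{1-a_k}\sqrt{P_k(y_{k+1}|x_{k+1})/P(y_{k+1}|x_{k+1})}$$
has mean at most one. When $\omega({\cal S})>0$, the factors $P_k(y_{k+1}|x_{k+1})$ multiply to $\omega({\cal S})$. Markov's inequality and (7) give $\sum_k2(1-a_k)\le n(\delta+o(1))$. The comparison of total variation and Hellinger distance gives $\mathbb E_x(p_k-p)^2\le2(1-a_k)$. ∎

**Theorem 1:**

*Proof.* Take $r=n^{-2/d}(\log n)^{-1/4}$. By (1), the separation condition of Theorem 2 fails with probability at most $Cn^2r^d\to0$. Also $\zeta\le(\log n)^{-1/4}\to0$. Since $L=o(n)$, Theorem 2 gives for every fixed polynomial $g$
$$-\tfrac1n\log\omega({\cal S})\le-\mathbb E\log\Phi(yg(x))+o(1).$$
The expectation on the right can be brought arbitrarily close to $H$. Indeed, it tends to $H$ if $g$ is $\Phi^{-1}(p)$ clipped to $[-R,R]$ and $R\to\infty$. Each clipped function is a limit in probability of continuous functions bounded by $R$, and these are uniform limits of polynomials.

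Conversely, $\langle\omega({\cal S})/P_{\cal S}\rangle\le1$, so $-\frac1n\log\omega({\cal S})\ge H-o(1)$. Now apply Theorem 3(a) with $\delta=0$. ∎

**Corollaries 1 and 2:**

*Proof.* Apply Theorem 1 to the same inputs with the noiseless labels $h_B(x)$. For this problem the entropy and the nearest neighbor error are zero. Hence, for each $t>0$, the weights that disagree with $h_B$ on a fraction less than $t$ of the inputs have volume $e^{-o(n)}$. For the original problem this gives
$$\pi(E(w)<E_B+t)\ge e^{-o(n)}.\tag{9}$$
In particular $E_{min}\to E_B$. Both statements on rarity now follow from Theorem 1.

Corollary 1 of [1] states that
$$\frac{\langle\phi_\varepsilon\,\omega\rangle}{\langle\omega\rangle}\le\frac{e^{-\varepsilon n/2}}{\pi(E(w)<E_{min}+\varepsilon/2)}.$$
By (9) the right side tends to zero. For $0<\varepsilon<\Gamma$ we have $\langle\phi_\varepsilon\rangle\to1$, so the covariance is eventually negative.

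The error of the majority vote exceeds $E_B$ by at most $2\mathbb E_x|p_k-p|$. Corollary 2 follows from Theorem 3(c) and the Cauchy–Schwarz inequality. ∎

**Theorem 4:**

Let $\cal M$ be the manifold and $\rho$ the density. Put $\alpha=3/d<1$ and $K(x,x')=\kappa_L((1+x\cdot x')/2)$. Constants may now depend on ${\cal M},\rho,D,L,\sigma$. By appending a zero coordinate we may assume that $D$ is odd, so that $m=(D+3)/2$ is an integer.

For a finitely supported signed measure $\nu$, write $K[\nu]=\sum_{u,u'}\nu_u\nu_{u'}K(u,u')$. The conditional variance of the Gaussian process at $x$, given its values on a finite set $X$, is
$$V(x|X)=\min\{K[\nu]:\ \operatorname{supp}\nu\subseteq\{x\}\cup X,\ \nu_x=1\}.$$

We compare $K$ with Matérn kernels. With $c_*=3/(4\sqrt\pi)$,
$$|u|^3=c_*\int_0^\infty\big(e^{-t|u|^2}-1+t|u|^2\big)\,t^{-5/2}dt.\tag{10}$$
For $\tau>0$ define
$$M_\tau(u)=c_*\int_0^\infty e^{-t|u|^2-\tau^2/(4t)}\,t^{-5/2}dt=\int_{\mathbb R^D}e^{i\xi\cdot u}F_\tau(\xi)\,d\xi,$$
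where $F_\tau(\xi)=c_D(\tau^2+|\xi|^2)^{-m}$. For $g(u)=\int\hat g(\xi)e^{i\xi\cdot u}d\xi$ in the Sobolev space $H^m(\mathbb R^D)$ and $\tau\ge0$, put $\|g\|_\tau^2=\int|\hat g|^2/F_\tau$. For $\tau>0$ the Cauchy–Schwarz inequality gives
$$|\nu(g)|^2\le M_\tau[\nu]\,\|g\|_\tau^2 .\tag{11}$$

The use of singularity analysis in the next lemma follows [21].

**Lemma 2.** *After multiplying $K$ by a positive constant,*
$$K(x,x')=c_0-c_1|x-x'|^2+|x-x'|^3+O(|x-x'|^4).\tag{12}$$
*As kernels on the sphere, $cM_1\preceq K\preceq CM_1$. For each $\gamma>0$ there is a $\tau$ with $M_\tau\preceq(1+\gamma)K$.*

*Proof.* The function $\kappa$ maps the open unit disc into itself. So $K$ is analytic in $z=x\cdot x'$ for $|1+z|<2$.

By (4), $\kappa(z)=z+c(1-z)^{3/2}+O(|1-z|^{5/2})$ near $1$ in the plane slit along $[1,\infty)$. Each application of $\kappa$ multiplies $1-z$ by $1+o(1)$. The composition is therefore analytic near $1$ in the sector $|\arg(1-z)|<3\pi/4$, where it equals
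$$1-\tfrac{1-z}2+Lc\big(\tfrac{1-z}2\big)^{3/2}+O(|1-z|^2).$$
Since $|x-x'|^2=2-2z$, this proves (12).

The transfer theorem [22] says that a function which is analytic in the intersection of such a sector with a disc $|z|<1+c$, and is $O(|1-z|^2)$ there, has Taylor coefficients $O(j^{-3})$. So the coefficients $k_j$ of the rescaled $K$ are asymptotic to those of $(2-2z)^{3/2}$, which have order $j^{-5/2}$. Every $k_j$ is positive, because $K$ is a nonnegative combination of powers of $1+z$ of unbounded degree.

The coefficients of $M_\tau$ are
$$k_j^{(\tau)}=c_*\int_0^\infty\frac{(2t)^j}{j!}e^{-2t-\tau^2/(4t)}\,t^{-5/2}dt.$$
By (10), $k_j^{(0)}$ is the coefficient of $(2-2z)^{3/2}$ for $j\ge2$. Furthermore $k_j^{(1)}/k_j^{(0)}\to1$ as $j\to\infty$, and each $k_j^{(\tau)}$ decreases to zero as $\tau\to\infty$. All three comparisons thus hold coefficient by coefficient. ∎

We use this normalization from now on, and record two consequences.

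First, let $r_i$ be the distance from $x_i$ to the nearest other input. Any vector $Y$ can be interpolated by disjoint smooth bumps of radii $r_i/2$. Since $m$ is an integer and $D-2m=-3$, their sum $g$ satisfies $\|g\|_1^2\le C\sum_iY_i^2r_i^{-3}$. With (11) this gives
$$\mathbf K\succeq c\operatorname{diag}(r_i^3).\tag{13}$$

Second, let $\nu$ be supported on $\cal M$ within distance $\ell$ of $x$. Suppose that its mass and the tangential part of its first moment at $x$ vanish. The normal part of the first moment is then $O(|\nu|_1\ell^2)$, so (12) gives
$$K[\nu]=\sum_{u,u'}\nu_u\nu_{u'}|u-u'|^3+O(|\nu|_1^2\ell^4).\tag{14}$$

Call a finitely supported $\nu$ *balanced* if it annihilates all affine functions. For a locally finite set $\Pi\subset\mathbb R^D\setminus\{0\}$ define
$$v(\Pi)=\inf\Big\{\sum_{u,u'}\nu_u\nu_{u'}|u-u'|^3:\ \nu\text{ balanced},\ \operatorname{supp}\nu\subseteq\{0\}\cup\Pi,\ \nu_0=1\Big\}.$$
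By (10), the sum equals $\int|\hat\nu|^2F_0$, where $\hat\nu(\xi)=\sum_u\nu_ue^{i\xi\cdot u}$.

The next lemma says that distant data do not affect the conditional variance. It is a form of the screening effect in kriging [23].

**Lemma 3.** *Let $x\in\cal M$, and let $X_s\subset\cal M$ be finite sets indexed by a sequence $s\to0$. Suppose that $(X_s-x)/s$ converges locally, as a counting measure, to a locally finite set $\Pi\not\ni0$ whose affine hull is the tangent space at $x$. Then $s^{-3}V(x|X_s)\to v(\Pi)$.*

*Proof.* For the upper bound, take a measure $\nu$ admissible for $v(\Pi)$ and move its atoms to the corresponding points of $\{x\}\cup X_s$. Change the weights at $d+1$ affinely independent points of $X_s$ by $o(1)$ so that the mass and the tangential first moment vanish. Then apply (14).

For the lower bound we may assume $v=v(\Pi)>0$. For $\psi\in L^2(F_0)$ put
$$g_\psi(u)=\int(e^{i\xi\cdot u}-1-i\xi\cdot u)\,\overline{\psi(\xi)}\,F_0(\xi)\,d\xi .$$
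The integral converges because $\min(|\xi|^4,|\xi|^2)F_0$ is integrable. For balanced $\nu$, the value $\nu(g_\psi)$ is the inner product of $\hat\nu$ and $\psi$ in $L^2(F_0)$.

Take an admissible $\nu$. Let $\psi$ be $1/v$ times the component of $\hat\nu$ orthogonal to the transforms of all balanced measures on $\Pi$. Then $\|\psi\|^2_{L^2(F_0)}=1/v$ and $\nu(g_\psi)=1$. All balanced measures on $\Pi$ annihilate $g_\psi$, so $g_\psi$ agrees on $\Pi$ with an affine function $A$. Hence $g_\psi-A$ vanishes on $\Pi$ and equals one at the origin.

We now cut this function off. Let $\chi$ be smooth, compactly supported and equal to one near the origin, and put $\chi_R=\chi(\cdot/R)$. We claim that for every $\psi$ and every affine $A$,
$$\|\chi_R(g_\psi-A)\|_0\to\|\psi\|_{L^2(F_0)}\qquad(R\to\infty).\tag{15}$$

By scaling, $\|\chi_RA\|_0=O(R^{-1/2})$. Next, $\|\chi g_\psi\|_0\le C\|\psi\|_{L^2(F_0)}$. Indeed, the frequencies $|\xi|\le1$ contribute a function with bounded derivatives on the support of $\chi$, and the other frequencies contribute an $H^m$ function plus an affine function. All bounds are proportional to $\|\psi\|_{L^2(F_0)}$. By scaling, the same inequality holds for $\chi_R$ with the same $C$.

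It therefore suffices to check (15) for the dense set of smooth $\psi$ with compact support away from zero. For these, $g_\psi$ is a Schwartz function plus an affine function, and (15) is immediate.

So for each $\gamma>0$ there is a compactly supported $g\in H^m$ with $g(0)=1$, $g|_\Pi=0$ and $\|g\|_0^2\le(1+\gamma)/v$. Since $g$ is continuous, we can subtract finitely many fixed bumps with coefficients $o(1)$ to obtain $g_s\to g$ in $H^m$, with $g_s(0)=1$ and $g_s=0$ on $(X_s-x)/s$. Apply (11) and Lemma 2 to $g_s((\cdot-x)/s)$. This gives
$$1\le(1+\gamma)\,V(x|X_s)\,s^{-3}\|g_s\|_{s\tau}^2 .$$
Let $s\to0$ and then $\gamma\to0$. ∎

From now on $s=n^{-1/d}$, and $v=v(\Pi_1)$, where $\Pi_\lambda$ is a Poisson process of intensity $\lambda$ in $\mathbb R^d$. By scaling, $v(\Pi_\lambda)$ has the law of $\lambda^{-\alpha}v$.

**Lemma 4.** *The expectations $\mathbb E\,v^{-1}$ and $\mathbb E|\log v|$ are finite, and*
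$$\tfrac1n\log\det(s^{-3}\mathbf K)=\alpha+\mathbb E\log v-\alpha\,\mathbb E\log\rho(x)+o(1).\tag{16}$$
*If $(x_i,Y_i)$ are i.i.d. and $\mathbb E[Y_i^4|x_i]$ is bounded, then*
$$\tfrac{s^3}n\,Y^\top\mathbf K^{-1}Y=\mathbb E\big[\operatorname{Var}(Y_1|x_1)\,\rho(x_1)^\alpha\big]\,\mathbb E\,v^{-1}+o(1).\tag{17}$$

*Proof.* Put $V_i=s^{-3}V(x_i|\{x_j\}_{j\ne i})$, so that $s^3(\mathbf K^{-1})_{ii}=1/V_i$.

*Local limit.* Around two distinct Lebesgue points of $\rho$ with positive density, the rescaled sample converges in law to two independent Poisson processes on the tangent spaces. Skorokhod's representation and Lemma 3 show that $(x_1,V_1)$ and $(x_2,V_2)$ converge jointly to independent copies of $(x,\rho(x)^{-\alpha}v)$, with $v$ independent of $x$.

*Lower tail.* Since $\rho$ is bounded, $P(r_i\le ts\mid x_i)\le Ct^d$. As $d>3$, the variables $(s/r_i)^3$ are uniformly integrable, with bounded conditional mean. By (13), $1/V_i$ is uniformly integrable too.

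*Upper tail.* We claim that $P(V_1>Ct^{-4d-2})\le Ct$ for $0<t<1$. Put $\ell=st^{-2/d}$. If $\ell$ exceeds a small constant, the claim follows from the boundedness of $K$.

Otherwise, cover $\cal M$ by $C\ell^{-d}$ sets of diameter at most $\ell$. This shows that the ball of radius $\ell$ around $x_1$ has probability at least $t\ell^d$, except with probability $Ct$. The ball then contains $d+1$ further inputs, except with probability $Ct$.

After projection to the tangent space and scaling by $1/\ell$, the first $d+1$ of these are independent with density at most $C/t$. So each has distance at least $t^2$ from the affine hull of its predecessors, except with probability $Ct$. The barycentric coordinates of $x_1$ with respect to them are then $O(t^{-2d})$. By (14), $s^3V_1\le Ct^{-4d}\ell^3$, which proves the claim.

The two tail bounds give $\mathbb E(\log V_1)^2\le C$. Since $\mathbb E|\log\rho(x)|<\infty$, they also give the stated integrability of $v$.

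*The determinant.* We now know that
$$\mathbb E\log V(x_k|x_1,\dots,x_{k-1})=-\alpha\log k+\mathbb E\log v-\alpha\,\mathbb E\log\rho(x)+o(1)\qquad(k\to\infty).$$
The determinant is the product of these conditional variances, and $\sum_{k\le n}\log(n/k)=n+o(n)$. This proves (16) in expectation. Deleting $x_i$ changes $\log\det\mathbf K$ by $\log(s^3V_i)$. By the Efron–Stein inequality the variance of $\log\det\mathbf K$ is $O(n\log^2n)$, and (16) follows.

*The quadratic form.* Write $Y_i=\mu(x_i)+Z_i$, where $\mu$ is the conditional mean. For smooth compactly supported $g$, (11) and (13) give
$$\tfrac{s^3}n\,\mathbb E\big[\mu^\top\mathbf K^{-1}\mu\big]\le\tfrac{Cs^3}n\|g\|_1^2+C\,\mathbb E(\mu-g)^2 .$$
By approximation in $L^2$, the mean contributes $o(1)$ to (17).

Given the inputs, $\frac{s^3}nZ^\top\mathbf K^{-1}Z$ has mean $\frac1n\sum_i\operatorname{Var}(Y_i|x_i)/V_i$. The summands are exchangeable, uniformly integrable and asymptotically pairwise independent. Their average therefore converges to the constant in (17). By (13), the conditional variance is at most $Cn^{-2}\sum_i(s/r_i)^6$, which is $o(1)$ by uniform integrability. The cross term is $o(1)$ by the Cauchy–Schwarz inequality. ∎

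The last lemma needs only scaling and monotonicity. Its first step is a version of the closure theorem for increasing failure rate averages [24].

**Lemma 5.** $\ \log\mathbb E\,v^{-1}+\mathbb E\log v\le\alpha^2/(1-\alpha)$.

*Proof.* Let $U=v^{1/\alpha}$ and $\Lambda(u)=-\log P(U>u)$. For integers $1\le j\le k$, write $\Pi_1$ as the union of $k$ independent processes of intensity $1/k$. Removing points can only increase $v$. So if $U>u$, the same inequality holds for each of the $k$ unions of $j$ cyclically consecutive processes.

Finner's inequality [25] gives $P(\bigcap_iA_i)\le\prod_iP(A_i)^{1/j}$ whenever the events $A_i$ are determined by independent variables and each variable enters exactly $j$ of them. With $\theta=j/k$ and the scaling of $v$, we obtain
$$P(U>u)\le P(U>\theta u)^{1/\theta},\qquad\text{that is,}\qquad\Lambda(\theta u)\le\theta\Lambda(u).$$

Consequently $Q(t)=\inf\{u:\Lambda(u)\ge t\}$ is nondecreasing and $Q(t)/t$ is nonincreasing. Represent $U=Q(Z)$ with $Z$ standard exponential, and put $U'=Z/U$. Both $U$ and $U'$ are nondecreasing functions of $Z$. Chebyshev's association inequality and Jensen's inequality give
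$$\mathbb E\,Z^{-\alpha}\ge\mathbb E\,U^{-\alpha}\;\mathbb E\,U'^{-\alpha}\ge\mathbb E\,U^{-\alpha}\;e^{-\alpha\mathbb E\log U'}.$$
By the Taylor series of the log-gamma function,
$$\log\mathbb E\,v^{-1}+\mathbb E\log v\le\log\mathbb E\,Z^{-\alpha}+\alpha\,\mathbb E\log Z=\sum_{k\ge2}\frac{\alpha^k}k\sum_{j\ge1}j^{-k}\le\frac{\alpha^2}{1-\alpha}.\qquad∎$$

*Proof of Theorem 4.* With probability tending to one, $\min_ir_i\ge n^{-2.1/d}$. By (13), $\lambda_{min}(\mathbf K)\ge cn^{-6.3/d}$, so $\gamma\to0$ in Lemma 1. It suffices to prove (3) for $\omega_\infty$.

*First bound.* Generate the labels as $y_i=\operatorname{sign}Y_i$, where the pairs $(x_i,Y_i)$ are i.i.d. and $Y_i$ has a conditional density $q(\cdot|x_i)$ with mass $p(x_i)$ on the positive half-line. The log-likelihood ratio of this product density against ${\cal N}(0,s^{-3}\mathbf K)$ is
$$\Delta=\sum_i\log q(Y_i|x_i)+\frac n2\log2\pi+\frac12\log\det(s^{-3}\mathbf K)+\frac{s^3}2Y^\top\mathbf K^{-1}Y .$$
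Integration over the orthant of the labels gives $\mathbb E[e^{-\Delta}|{\cal S}]\le\omega_\infty({\cal S})/P_{\cal S}$. By Markov's inequality,
$$-\tfrac1n\log\omega_\infty({\cal S})\le H+\Delta/n+o(1).$$

Fix a large $R$, and let $t(x)$ be $\Phi^{-1}(p(x))$ clipped to $[-R,R]$. Take the law ${\cal N}(t(x),1)$ and reweight its positive and negative parts to have masses $p(x)$ and $1-p(x)$. Where there is no clipping, this changes nothing. Elsewhere it reduces a tail of mass $\Phi(-R)$. As $R\to\infty$, the variance and the differential entropy therefore tend to $1$ and $\frac12\log(2\pi e)$, uniformly in $x$.

Let $q(\cdot|x)$ be this law scaled by $\beta(x)$, where
$$\beta(x)^2=\frac{\max(\rho(x),1/R)^{-\alpha}}{\mathbb E\,v^{-1}} .$$
By the law of large numbers and Lemma 4, $\Delta/n$ converges in probability to a constant. As $R\to\infty$, the terms containing $\rho$ cancel, and this constant tends to
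$$\frac12\big(\alpha+\mathbb E\log v+\log\mathbb E\,v^{-1}\big)\le\frac{\alpha}{2(1-\alpha)}=\frac3{2(d-3)},$$
where we used Lemma 5.

*Second bound.* Let $f$ be the centered Gaussian process on $\cal M$ with covariance $K$. By Lemma 2 and the Sobolev trace theorem, its reproducing kernel Hilbert space embeds continuously in $H^{(d+3)/2}({\cal M})$. The unit ball of that space has metric entropy $O(t^{-2d/(d+3)})$ at radius $t$ in the supremum norm [26].

By [27], an entropy bound $O(t^{-2e/(2+e)})$, with exponent $e>0$, implies $-\log P(\sup|f|<t)=O(t^{-e})$. Here the exponent is $2d/3$. The Gaussian shift inequality for symmetric sets now gives
$$\omega_\infty({\cal S})\ge P\big(|f(x_i)-ty_i|<t\text{ for all }i\big)\ge\exp\Big(-\frac{t^2}2\,y^\top\mathbf K^{-1}y-Ct^{-2d/3}\Big).$$
Take $t^2=Rs^3$ and apply (17) with $Y=y$. Since $\mathbb E\operatorname{Var}(y|x)\le4E_B$, we obtain
$$-\tfrac1n\log\omega_\infty({\cal S})\le C\big(RE_B+R^{-d/3}\big)+o(1).$$
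Optimizing over $R$ completes the proof of (3).

*Consequences.* The statement about $|E(w)-E_{NN}|$ is Theorem 3(a). For the other statement, a fixed $w$ fits $\cal S$ with probability $(1-E(w))^n$. As in Theorem 1 of [1], the solutions with $E(w)\ge u$ therefore have mean volume at most $e^{-nu}$. Take $u=CE_B^{d/(d+3)}+\varepsilon$, and combine Markov's inequality with (3). ∎
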